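# Counting versus Projecting: a Short Proof of the Optimality of Decreasing Rearrangement Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Dechevsky and Tangrand on *wavelet-based neural networks* (WBNNs) [DT–2022, Theorem 5] says that *decreasing rearrangement activation* gives both fastest learning and maximal compression. We prove it by one counting observation, over its whole range of parameters and without auxiliary results.

The printed statement needs two corrections. In Section 2 we state the corrected result as Theorem 1 and draw its consequences in Corollary 1. Proposition 1 shows that both corrections are necessary and that no further competing subspace can be allowed. In Section 3 we turn to the non-Hilbert extension conjectured in [DT–2022]. By Theorem 2, it holds exactly when the two metric indices coincide. Section 4 gives the relevant model examples, and Section 5 contains the proofs. In Section 6 we compare the argument with the earlier ones.

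## 1. Introduction

The aim of this note is to reduce the optimality theorem for WBNNs to the following fact:

> If at most $k$ terms are deleted from a non-increasing sequence $b_1\ge b_2\ge\cdots$, then the $i$-th surviving term is at least $b_{k+i}$.

A single-layer WBNN has one neuron for each wavelet coefficient of the target function. Decreasing rearrangement activation, which comes from a shrinkage rule in [DRP–1999], keeps all scaling coefficients and the largest normalized wavelet coefficients. In [DT–2022] its optimality is deduced by orthogonal projections from a convergence theorem for rearranged wavelet series.

That proof is not the shortest one available. After normalization, the result is the classical description of best $k$-term approximation in an orthonormal basis; see [D–1998], [M–2009, Chapter 9] and, for sequence spaces, [CDD–2009]. The textbook proof, which we take as the benchmark, has three steps:

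1. For a fixed set of $k$ indices, find the best coefficients by orthogonal projection.
2. By Parseval's identity, write the squared error as the total energy minus the retained energy.
3. Maximize the retained energy over all sets of $k$ indices.

Another route uses the characterization of 1-greedy bases [AW–2006], [BG–2022].

We shall instead compare the two errors directly, term by term. The idea is borrowed from matrix theory. The fact displayed above is the diagonal case of Weyl's inequality $s_i(A-B)\ge s_{k+i}(A)$ for singular values when $\operatorname{rank}B\le k$, which underlies Weyl's proof of Schmidt's low-rank approximation theorem [W–1912], [S–1993]. We do not invoke that inequality, since in our setting it amounts to counting.

We now fix notation. Let $\Omega=\mathbb R$ or $\Omega=[a,b]$. As in [DT–2022], take a compactly supported orthonormal wavelet basis of regularity $r$, boundary-corrected in the second case. It consists of scaling functions $\varphi_{j_0\mu}$ and wavelets $\psi_\lambda$, $\lambda\in\nabla=\bigcup_{j\ge j_0}\nabla_j$, where $\nabla_j$ indexes level $j$. Denote the corresponding coefficients of $u$ by $\alpha_\mu(u)$ and $\beta_\lambda(u)$. Besov spaces carry the quasinorm of [DT–2022, (6)]:

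$$
\|u\|_{B^\sigma_{\rho\eta}}=\Bigg\{\Big(\sum_\mu|\alpha_\mu(u)|^\rho\Big)^{\eta/\rho}+\sum_{j\ge j_0}\Big[2^{j(\sigma+\frac12-\frac1\rho)}\Big(\sum_{\lambda\in\nabla_j}|\beta_\lambda(u)|^\rho\Big)^{1/\rho}\Big]^\eta\Bigg\}^{1/\eta},
\tag{1}
$$

with suprema for infinite indices. Exact identities, there and here, refer to this particular quasinorm.

The target $f$ belongs to $B^s_{pq}(\Omega)$. Put $\tau=s-\frac1p$ and define the *normalized coefficients*

$$
c_\lambda(u)=2^{j(\tau+\frac12)}\beta_\lambda(u),\qquad \lambda\in\nabla_j .
$$

Write $\|\cdot\|_{\rho,\eta}$ for (1) with $\sigma=\tau+\frac1\rho$. When all $\alpha_\mu(u)$ vanish, definition (1) reads

$$
\|u\|_{\rho,\eta}=\Big\|\big(\|c(u)\|_{\ell_\rho(\nabla_j)}\big)_{j\ge j_0}\Big\|_{\ell_\eta},
\qquad\text{in particular}\qquad
\|u\|_{\rho,\rho}=\|c(u)\|_{\ell_\rho(\nabla)}.
\tag{2}
$$

## 2. Optimal activation of WBNNs: the precise statement

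The range of parameters in [DT–2022, Theorem 5] is

$$
\frac1{r+\frac12}<p\le2,\qquad 0<q\le2,\qquad \frac1p-\frac12\le s<r.
\tag{3}
$$

That paper also has three standing assumptions:

- $(\frac1p-1)_+<s<r$;
- $f$ has compact support;
- the indices are *exact*, meaning that $f\notin B^{s_1}_{p_1q_1}$ whenever $p_1<p$, $q_1\le q$ and $s_1>s$.

We call $f\in B^s_{pq}$ *admissible* if these hold. Our positive results do not need admissibility. Our counterexamples will respect it, on the understanding that the admissible class is non-empty.

Since $p,q\le2$, we have $\|c(f)\|_{\ell_2}\le\|f\|_{B^s_{pq}}<\infty$. So there are distinct indices $\lambda_1,\lambda_2,\dots$, including all those with $c_\lambda(f)\ne0$, such that

$$
b_\nu=|c_{\lambda_\nu}(f)|\quad\text{satisfies}\quad b_1\ge b_2\ge\cdots .
$$

Ties are broken arbitrarily, and a finite list is continued by indices of zero coefficients. Set

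$$
f_{j_0}=\sum_\mu\alpha_\mu(f)\varphi_{j_0\mu},\qquad
G_kf=\sum_{\nu=1}^k\beta_{\lambda_\nu}(f)\psi_{\lambda_\nu}.
$$

With threshold $\delta>0$, the activated network outputs $f_{j_0}+G_kf$, where $k=\#\{\nu:b_\nu\ge\delta\}$.

Let $\Sigma_k$ consist of all linear combinations of at most $k$ wavelets $\psi_\lambda$, with arbitrary indices and coefficients. Define

$$
E_k(f;B^\sigma_{\rho\eta})=\inf_{g\in\Sigma_k}\|f-f_{j_0}-g\|_{B^\sigma_{\rho\eta}}.
\tag{4}
$$

**Theorem 1** ([DT–2022, Theorem 5], corrected). *Assume (3), let $f\in B^s_{pq}(\Omega)$ and put $\sigma=s-\frac1p+\frac12$. Then, for $k=0,1,2,\dots$,*

$$
\|f-f_{j_0}-G_kf\|_{B^\sigma_{22}}=E_k(f;B^\sigma_{22})=\Big(\sum_{\nu>k}b_\nu^2\Big)^{1/2}.
\tag{5}
$$

This is the property called *fastest learning*. The first item below is *maximal compression*.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

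*(i) For $\varepsilon>0$, the fewest wavelets with which the error in (4), measured in $B^\sigma_{22}$, can be made at most $\varepsilon$ is $k(\varepsilon)=\min\{k:\sum_{\nu>k}b_\nu^2\le\varepsilon^2\}$. The sum $G_{k(\varepsilon)}f$ achieves this.*

*(ii) Optimality persists for a truncated network, in which both the rearrangement and the competitors are restricted to levels $j\le J$.*

*(iii) The same $G_kf$ minimizes $\|f-f_{j_0}-g\|_{\rho,\rho}\in[0,\infty]$ over $g\in\Sigma_k$, simultaneously for all $0<\rho\le\infty$.*

Formula (5) differs from the printed formulae [DT–2022, (44), (45)] in two respects. First, the printed infimum runs over *all* $k$-dimensional subspaces of

$$
O=\{u\in B^\sigma_{22}:\alpha_\mu(u)=0\text{ for all }\mu\},
$$

whereas (4) uses those spanned by wavelets. Second, the printed left-hand side omits $f_{j_0}$. Our reading agrees with the proof in [DT–2022] and with its interpretation in terms of active neurons. It is also the strongest one possible, in the following sense.

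**Proposition 1.** *Assume (3), and let $k\ge1$ and $\sigma=s-\frac1p+\frac12$.*

*(i) The infimum over all $k$-dimensional subspaces of $O$ is zero. With that definition of $E_k$, the identity fails for every admissible $f$, whether or not $f_{j_0}$ is subtracted on the left.*

*(ii) With definition (4), $\|f-G_kf\|_{2,2}^2=\|f_{j_0}\|_{2,2}^2+E_k(f;B^\sigma_{22})^2$. Hence $f_{j_0}$ can be omitted only when it is zero.*

*(iii) If a $k$-dimensional subspace $S\subset O$ is not spanned by wavelets, then some admissible $f$ satisfies*

$$
\inf_{g\in S}\|f-f_{j_0}-g\|_{2,2}<\|f-f_{j_0}-G_kf\|_{2,2}.
$$

Thus adding even one more $k$-dimensional subspace to the competitors makes the theorem false.

## 3. Equal versus unequal metric indices

It is conjectured in [DT–2022, Section 8] that the theorem extends to $B^\sigma_{\rho\eta}$ throughout the range

$$
0<p\le\rho\le\infty,\qquad 0<q\le\eta\le\infty,\qquad \Big(\frac1p-1\Big)_+<s<r,\qquad \sigma-\frac1\rho=s-\frac1p.
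\tag{6}
$$

The approach suggested there uses Jackson and Bernstein inequalities and $K$-functionals. An elementary argument decides the question. It is not needed for Theorem 1.

For $q=\infty$ a complete decreasing enumeration need not exist, so we use the following standard notion. A finite set $\Gamma\subset\nabla$ is *greedy* for $f$ if $|c_\lambda(f)|\ge|c_{\lambda'}(f)|$ for all $\lambda\in\Gamma$ and $\lambda'\notin\Gamma$. Put $G_\Gamma f=\sum_{\lambda\in\Gamma}\beta_\lambda(f)\psi_\lambda$. Whenever $G_kf$ is defined, it has this form.

**Theorem 2.** *Assume (6). Let $f\in B^s_{pq}(\Omega)$, and let $\Gamma$ be a greedy set for $f$ with $k\ge1$ elements. Then*

$$
\|f-f_{j_0}-G_\Gamma f\|_{B^\sigma_{\rho\eta}}\le(k+1)^{|\frac1\rho-\frac1\eta|}\,E_k(f;B^\sigma_{\rho\eta}).
\tag{7}
$$

*For every $k$ the constant is best possible, even among admissible $f$ for which $\Gamma$ is unique.*

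So the conjectured identity is true for $\rho=\eta$. For $\rho\ne\eta$ it fails, even up to a constant independent of $k$.

The qualitative content of Theorem 2 is known from the theory of greedy bases. Such bases must be democratic [KT–1999], and wavelet bases of Besov spaces with $\rho\ne\eta$ are not [AABW–2021]. In the Banach case the order of growth follows from [GHO–2013]. Exact constants of this kind for direct sums of sequence spaces appear in [BBG–2017]; see also [AAB–2022, Section 8] for further examples. Our proof of (7) uses the exchange of index sets that is standard in those works.

## 4. Model examples

Let $e_\lambda=2^{-j(\tau+\frac12)}\psi_\lambda$ for $\lambda\in\nabla_j$, so that $c_\lambda(e_\lambda)=1$. For finite $A\subset\nabla$ write $\mathbf 1_A=\sum_{\lambda\in A}e_\lambda$. Fix an index $\lambda_*$ on a level with at least $k+1$ indices. Every sufficiently high level qualifies.

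*Example 1 (one level).* Let $P$ consist of $k$ further indices on the level of $\lambda_*$. By (2),

$$
\|e_{\lambda_*}+\mathbf 1_P\|_{\rho,\eta}=(k+1)^{1/\rho}.
$$

*Example 2 (one index per level).* Let $Q$ contain one index from each of $k$ other levels. By (2),

$$
\|e_{\lambda_*}+\mathbf 1_Q\|_{\rho,\eta}=(k+1)^{1/\eta}.
$$

These two functions have the same decreasing rearrangement. When $\rho\ne\eta$, the rearrangement therefore does not determine the quasinorm.

*Example 3 (three neurons).* Let $\rho=2$, $\eta=1$, $k=1$. Take normalized coefficients $4$ and $3$ on one level, and $3$ on another. Keeping the largest leaves the error $3+3=6$. Keeping the isolated $3$ leaves the smaller error $\sqrt{4^2+3^2}=5$.

## 5. Proofs

**Proof of Theorem 1.** Let $g\in\Sigma_k$, and let $\nu_1<\nu_2<\cdots$ be the positive integers $\nu$ for which $\psi_{\lambda_\nu}$ does not occur in $g$. At most $k$ integers are skipped, so $\nu_i\le k+i$. At each index $\lambda_{\nu_i}$, the function $f-f_{j_0}-g$ has the same coefficient as $f$. Hence, by (2),

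$$
\|f-f_{j_0}-g\|_{2,2}^2\;\ge\;\sum_{i\ge1}b_{\nu_i}^2\;\ge\;\sum_{i\ge1}b_{k+i}^2\;=\;\|f-f_{j_0}-G_kf\|_{2,2}^2 .
\tag{8}
$$

Since $G_kf\in\Sigma_k$, this proves (5). ∎

The main theorem is now proved. The remaining proofs concern the supplementary statements.

**Proof of Corollary 1.** (i) The number $k(\varepsilon)$ is finite because $\sum b_\nu^2<\infty$. By (5), some element of $\Sigma_k$ has error at most $\varepsilon$ if and only if $G_kf$ does, that is, if and only if $k\ge k(\varepsilon)$.

(ii) Apply Theorem 1 to the truncation of $f$. The levels above $J$ add the same amount to every squared error.

(iii) The inequalities $b_{\nu_i}\ge b_{k+i}$ hold term by term. So in (8) we may use $\ell_\rho$-quasinorms in place of sums of squares. ∎

The next two proofs use a simple observation about admissibility.

$(*)$ *Let $w$ be a finite combination of basis functions. Then $w$ is not admissible, but $w+th$ is admissible for every admissible $h$ and every $t\ne0$.*

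Indeed, $w$ has compact support and lies in every $B^{s_1}_{p_1q_1}$ with $s_1<r$, which gives the first claim. Suppose $w+th$ belonged to a space $B^{s_1}_{p_1q_1}$ excluded by exactness. Lowering $s_1$ if necessary, we may assume $s<s_1<r$. Subtracting $w$ then puts $h$ in that space, a contradiction.

**Proof of Proposition 1.** (i) The function $f-f_{j_0}$ itself lies in some $k$-dimensional subspace of $O$, so the infimum is zero. The identity would then force $f=G_kf$ or $f=f_{j_0}+G_kf$. For compactly supported $f$ both are finite sums, so $f$ is not admissible, by $(*)$.

(ii) Separate the scaling coefficients in (1) and apply (5).

(iii) More than $k$ of the functionals $\beta_\lambda$ are non-zero on $S$. Otherwise $S$ would lie in the span of $k$ wavelets, and would equal that span by dimension. Choose $k+1$ such functionals. A real or complex vector space is not a finite union of proper subspaces, so there is $u\in S$ at which all of them are non-zero. Every element of $\Sigma_k$ misses one of these $k+1$ indices. Hence $d=\operatorname{dist}(u,\Sigma_k)>0$ in the norm $\|\cdot\|_{2,2}$.

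By (2), finite wavelet sums approximate $u$ in this norm. By $(*)$, there are therefore admissible $f$ arbitrarily close to $u$. As $f\to u$ we also have $f-f_{j_0}\to u$, and so

$$
\operatorname{dist}(f-f_{j_0},S)\to0,\qquad \operatorname{dist}(f-f_{j_0},\Sigma_k)\to d.
$$

Since $G_kf\in\Sigma_k$, the claim follows. ∎

**Proof of Theorem 2.** Put $\theta=\min(\rho,\eta)$, $\Theta=\max(\rho,\eta)$ and $\gamma=\frac1\theta-\frac1\Theta$. For a sequence $x$ on $\nabla$, let $\|x\|$ be the mixed quasinorm in (2). Let $x|_A$ be its restriction to $A$, extended by zero.

For disjointly supported sequences $x_0,\dots,x_m$ we have

$$
\big\|(\|x_i\|)_i\big\|_{\ell_\Theta}\le\|x_0+\dots+x_m\|\le\big\|(\|x_i\|)_i\big\|_{\ell_\theta}.
\tag{9}
$$

To see this, put $t_{ij}=\|x_i\|_{\ell_\rho(\nabla_j)}$. The middle term of (9) is $\big\|\|t_{ij}\|_{\ell_\rho(i)}\big\|_{\ell_\eta(j)}$. Replacing $\rho$ by $\theta$ can only increase it, and replacing $\rho$ by $\Theta$ can only decrease it. Since $\theta\le\eta\le\Theta$, Minkowski's inequality gives

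$$
\big\|\|t_{ij}\|_{\ell_\theta(i)}\big\|_{\ell_\eta(j)}\le\big\|\|t_{ij}\|_{\ell_\eta(j)}\big\|_{\ell_\theta(i)},\qquad
\big\|\|t_{ij}\|_{\ell_\Theta(i)}\big\|_{\ell_\eta(j)}\ge\big\|\|t_{ij}\|_{\ell_\eta(j)}\big\|_{\ell_\Theta(i)},
$$

and (9) follows.

*Upper bound.* Let $c=c(f)$, and let $g\in\Sigma_k$ have its indices in a set $A$ with $\#A=k$. Put

$$
m=\#(A\setminus\Gamma)=\#(\Gamma\setminus A)\le k,\qquad \delta=\min_{\lambda\in\Gamma}|c_\lambda|,\qquad z=c|_{\nabla\setminus(A\cup\Gamma)},
$$

and let $y=(\|z\|,\delta,\dots,\delta)\in\mathbb R^{m+1}$.

The sequence $c|_{\nabla\setminus\Gamma}$ consists of $z$ and $m$ further entries of modulus at most $\delta$. The sequence $c|_{\nabla\setminus A}$ consists of $z$ and $m$ further entries of modulus at least $\delta$. By (9) and Hölder's inequality,

$$
\big\|c|_{\nabla\setminus\Gamma}\big\|\le\|y\|_{\ell_\theta}\le(k+1)^\gamma\|y\|_{\ell_\Theta}\le(k+1)^\gamma\big\|c|_{\nabla\setminus A}\big\|\le(k+1)^\gamma\|f-f_{j_0}-g\|_{\rho,\eta}.
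$$

The first term is the left-hand side of (7). Taking the infimum over $g$ proves (7).

*Sharpness.* Name the sets $P,Q$ of Examples 1 and 2 as $A,\Gamma$, in the order for which

$$
\|e_{\lambda_*}+\mathbf 1_A\|_{\rho,\eta}=(k+1)^{1/\theta},\qquad
\|e_{\lambda_*}+\mathbf 1_\Gamma\|_{\rho,\eta}=(k+1)^{1/\Theta}.
$$

For $\varepsilon>0$ put $w=e_{\lambda_*}+\mathbf 1_A+(1+\varepsilon)\mathbf 1_\Gamma$. Its only greedy set of size $k$ is $\Gamma$, which leaves the error $(k+1)^{1/\theta}$. The competitor $\mathbf 1_A$ leaves an error of at most $(1+\varepsilon)(k+1)^{1/\Theta}$. The ratio of the two errors is thus at least $(k+1)^\gamma/(1+\varepsilon)$.

To obtain admissible examples, replace $w$ by $w+th$ as in $(*)$. By (1) and (6),

$$
\|c(h)\|_{\ell_\infty}\le\|h\|_{\rho,\eta}\le\|h\|_{B^s_{pq}}<\infty .
$$

So for small $t$, the set $\Gamma$ remains the only greedy set of size $k$. Both errors tend to their former values as $t\to0$, because $\|\cdot\|_{\rho,\eta}^{\min(1,\rho,\eta)}$ is subadditive. Letting $t\to0$ and then $\varepsilon\to0$ completes the proof. ∎

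## 6. Concluding remarks

The proof in [DT–2022] depends on Theorem 4 of that paper. Through it, it depends on unconditionality of the basis, a completeness criterion for quasinormed groups and a Sobolev embedding. It then uses orthogonal projections. None of these enters (8). Beyond definition (1), we need only that the coefficients can be listed in decreasing order, which the statement already presupposes.

Compared with the textbook proof, (8) removes the optimization for a fixed index set and the passage from discarded to retained energy. What remains is a single comparison of ranks, no harder than step 3 alone. The saving in length is necessarily modest, since the textbook proof is itself short, and we claim no priority for the counting fact.

The simpler argument also gives more. It subtracts nothing and bounds each term separately, so it covers $\rho<1$ and $\rho=\infty$ without change. For $\rho=\infty$ there is no energy identity, and for $\rho<1$ the Banach-space characterizations in [AW–2006] and [BG–2022] do not apply.

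Finally, (8) does not depend on the dimension or on orthonormality. It applies verbatim to biorthogonal wavelets, with coefficients taken against the dual basis. It also applies on $\mathbb R^n$, with $\tau=s-\frac np$, $\sigma=\tau+\frac n\rho$ and normalizing factor $2^{j(\tau+n/2)}$.
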